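# Short Proofs for Scalar-Parameter and Density Estimators in Asymptotic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main limit theorem of asymptotic regression. It concerns a scalar parameter and a smooth objective with a single stationary point. Under continuity and remainder conditions, the first-stage estimator is asymptotically normal and every later stage is efficient. One identity, evaluated at two points, gives consistency and the limit law together at every stage.

The later stages require a convention about the path space, which the original statement leaves open. We take the space to be complete and the relevant linear functionals to be continuous. An example shows that the theorem fails if either requirement is dropped.

We also prove, without eigenvalues, the rates for the penalized density estimator on a compact interval. The penalty operator is regular, and the weight is any fixed function bounded above and away from zero.

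## 1. Asymptotic Regression Estimation

### 1.1 Background

Many estimators are defined as roots of an equation, and their distributions must be inferred from the equation itself. The method of Cramér [3] does this in two steps: it produces a consistent root, and then it linearizes the equation at that root. See van der Vaart [11] and Jacod and Sørensen [7] for modern accounts.

When the equation is monotone, there is a shorter way. Huber [6] reads the distribution of the root from the sign of the estimating function. For convex objectives, Hjort and Pollard [5] trap the minimizer near that of a quadratic approximation. We borrow both ideas. On the line, uniqueness of the root can take the place of monotonicity.

### 1.2 Introduction

Asymptotic regression (AR), introduced in [2], fits the mean of an observed process by the Gaussian likelihood of Parzen [9]. The covariance is first guessed and then updated from the previous estimate. Carrasco and Florens [1] study a related method for a continuum of moment conditions. The main result of [2] is the limit theory in its Theorems 2.3 and 2.4.

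The proof in [2] expands the objective uniformly on compact sets of a local parameter, bounds three remainder processes, and compares minimizers. It then repeats the analysis for an estimated covariance. Here we apply the mean value theorem once and check two signs. There is no comparison of minimizers, no separate consistency step as in Cramér's method, and no convexity assumption. The same argument serves for every stage. We also supply a step that [2] asserts without proof, namely the substitution of an estimated covariance parameter into the noise term.

Section 2 contains this proof. Section 3 treats the principal nonparametric result, [2, Theorem 3.11]. No lemma of [2] is used.

## 2. Parametric AR Estimation

### 2.1 The Model

Let $\tau\in\Theta\subset\mathbb R$ be the true parameter. As in the theorems of [2], it is scalar. We observe

$$X_n=M_\tau+n^{-1/2}A_n,$$

with paths in a vector space $\mathcal S$ of functions. The limit of $A_n$ is a centered Gaussian process $A$ with covariance $K_\tau$.

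The kernels $K_\gamma$, $\gamma\in\Theta$, have the same reproducing kernel Hilbert space $H$, with inner products $\langle\cdot,\cdot\rangle_\gamma$. Each $M_\theta$ lies in $H$. Write $K_{\gamma t}=K_\gamma(\cdot,t)$.

The bilinear functional $\phi_\gamma:\mathcal S\times H\to\mathbb R$ extends the inner product and satisfies $\phi_\gamma(Z,K_{\gamma t})=Z(t)$. As usual, the variables $\phi_\gamma(A,G)$ are obtained from the span of the $K_{\gamma t}$ by mean-square limits. As in [2, §2.6.1], we assume that

$$\phi_\gamma(A_n,G)\xrightarrow{d}\phi_\gamma(A,G)\qquad\text{for fixed }\gamma\text{ and }G. \tag{2.1}$$

The AR objective is

$$L_{n,\gamma}(\theta)=\tfrac12\|M_\theta-M_\tau\|_\gamma^2-n^{-1/2}\phi_\gamma(A_n,M_\theta).$$

Denote its minimizer by $\tau_n(\gamma)$. From a fixed initial value $\tau_{n,0}$, the AR estimators are defined by $\tau_{n,i}=\tau_n(\tau_{n,i-1})$.

A dot denotes differentiation in $\theta$. As in [2], differentiability includes the convention that derivatives lie in $H$ and pass through $\langle\cdot,\cdot\rangle_\gamma$ and $\phi_\gamma(A_n,\cdot)$. Thus

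$$\dot L_{n,\gamma}(\theta)=\langle M_\theta-M_\tau,\dot M_\theta\rangle_\gamma-n^{-1/2}\phi_\gamma(A_n,\dot M_\theta). \tag{2.2}$$

Outer probability is understood wherever measurability is in question.

### 2.2 Properties of the Estimators

For a set $\Gamma\subset\Theta$ of covariance parameters, consider the following conditions.

**(1)** $\tau$ is interior to $\Theta$, and $\dot M_\tau\ne0$.

**(2)** For $\gamma\in\Gamma$, both $M_\theta$ and $L_{n,\gamma}(\theta)$ are twice differentiable, and $\dot L_{n,\gamma}$ has no zero other than $\tau_n(\gamma)$.

**(3)** $\sup_{\gamma\in\Gamma}\|\dot M_\theta-\dot M_\tau\|_\gamma\to0$ as $\theta\to\tau$.

**(4)** For some $\varepsilon>0$,

$$\sup_{\gamma\in\Gamma}\ \sup_{|\theta-\tau|\le\varepsilon}|\phi_\gamma(A_n,\ddot M_\theta-\ddot M_\tau)|=o_p(n^{1/2}).$$

The first theorem is [2, Theorem 2.3]. The operator $S_{\gamma\tau}$ is constructed in Lemma 2.3 below.

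**Theorem 2.1.** *Let $\tau_{n,0}=\gamma$, and suppose that (1)–(4) hold with $\Gamma=\{\gamma\}$. Then*

$$\sqrt n(\tau_{n,1}-\tau)=\frac{\phi_\gamma(A_n,\dot M_\tau)}{\|\dot M_\tau\|_\gamma^2}+o_p(1)\xrightarrow{d}N\!\left(0,\frac{\|S_{\gamma\tau}\dot M_\tau\|_\gamma^2}{\|\dot M_\tau\|_\gamma^4}\right).$$

At later stages the covariance parameter is random, so we must say in what sense $A_n$ converges. Section 2.6.1 of [2] describes weak convergence in a metric space, with (2.1) obtained by continuous mapping, but it fixes no particular setting. Given a neighborhood $U\subset\Theta$ of $\tau$, we use the following one.

**(S)** $\mathcal S$ is a Banach space, or more generally a topological vector space with a complete invariant metric, and $A_n\xrightarrow{d}A$ in $\mathcal S$. The functionals $\phi_\gamma(\cdot,\dot M_\tau)$ and $\phi_\gamma(\cdot,\ddot M_\tau)$ are continuous for each $\gamma\in U$.

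No uniformity in $\gamma$ is assumed in (S). The second theorem is [2, Theorem 2.4] in this setting.

**Theorem 2.2.** *In the setting (S), suppose that the hypotheses of Theorem 2.1 hold, that (2)–(4) also hold with $\Gamma=U$, and that*

**(5)** *$\gamma\mapsto\phi_\gamma(Z,G)$ and $\gamma\mapsto\langle F,G\rangle_\gamma$ are continuous on $U$ for fixed $Z\in\mathcal S$ and $F,G\in H$.*

*Put $\mathcal I(\tau)=\|\dot M_\tau\|_\tau^2$. Then, for each fixed $i\ge2$,*

$$\sqrt n(\tau_{n,i}-\tau)=\frac{\phi_\tau(A_n,\dot M_\tau)}{\mathcal I(\tau)}+o_p(1)\xrightarrow{d}N\big(0,\mathcal I(\tau)^{-1}\big).$$

By Lemma 2.3, $\mathcal I(\tau)$ is the variance of the limiting score $\phi_\tau(A,\dot M_\tau)$. This is Fisher's information per observation in the sense of [2].

Conditions (1)–(5) all come from [2], where $\dot M_\tau\ne0$ is implicit in the variance formulas. We do not need its assumptions that $\Theta$ is compact and that $\ddot M_\theta$ is continuous, nor its supremum condition on the limit process. The linear representations also show that any two fixed stages $i\ge2$ agree to within $o_p(n^{-1/2})$.

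The setting (S) is used only to prove the substitution (2.3) below. The argument in [2] relies on the same substitution. In any other setting where that step is valid, our proof applies unchanged. Section 2.4 shows that the step, and the theorem, can fail when no setting is imposed.

### 2.3 Technical Details

#### 2.3.1 Functionals of the Process

The first lemma identifies the limiting variance. The second handles an estimated covariance.

**Lemma 2.3.** *There is a bounded positive self-adjoint operator $T$ on $(H,\langle\cdot,\cdot\rangle_\gamma)$ with $TK_{\gamma t}=K_{\tau t}$ for all $t$. With $S_{\gamma\tau}=T^{1/2}$,*

$$\phi_\gamma(A,G)\sim N\big(0,\|S_{\gamma\tau}G\|_\gamma^2\big),\qquad G\in H.$$

*The operator $S_{\tau\tau}$ is the identity.*

**Lemma 2.4.** *Assume (S) and (5). Let $\gamma_n\xrightarrow{p}\tau$, with any dependence on $A_n$. Then*

$$\phi_{\gamma_n}(A_n,G)=\phi_\tau(A_n,G)+o_p(1)\qquad\text{for }G\in\{\dot M_\tau,\ddot M_\tau\}. \tag{2.3}$$

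#### 2.3.2 Proofs

**Proof of Theorems 2.1 and 2.2.** We use induction on $i$ and write $\gamma_n=\tau_{n,i-1}$. For $i=1$, $\gamma_n$ is the constant $\gamma$. For $i\ge2$, put $\gamma=\tau$. The preceding stage then gives $\gamma_n\xrightarrow{p}\gamma$, so $\gamma_n\in U$ with probability tending to one.

Set $a=\|\dot M_\tau\|_\gamma^2>0$ and $\xi_n=\phi_\gamma(A_n,\dot M_\tau)$. By (2.1), $\xi_n=O_p(1)$. Moreover,

$$\|\dot M_\tau\|_{\gamma_n}^2=a+o_p(1),\qquad \phi_{\gamma_n}(A_n,\dot M_\tau)=\xi_n+o_p(1),\qquad \phi_{\gamma_n}(A_n,\ddot M_\tau)=O_p(1). \tag{2.4}$$

For $i=1$ this is immediate from (2.1). For $i\ge2$ use also (5) and Lemma 2.4.

For $\theta$ near $\tau$, apply the mean value theorem between $\tau$ and $\theta$ to the real function

$$\eta\mapsto\langle M_\eta,\dot M_\theta\rangle_{\gamma_n}-n^{-1/2}\phi_{\gamma_n}(A_n,\dot M_\eta).$$

In view of (2.2), this gives an intermediate point $\eta$ with

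$$\sqrt n\,\dot L_{n,\gamma_n}(\theta)=\sqrt n(\theta-\tau)\Big[\langle\dot M_\eta,\dot M_\theta\rangle_{\gamma_n}-n^{-1/2}\phi_{\gamma_n}(A_n,\ddot M_\eta)\Big]-\phi_{\gamma_n}(A_n,\dot M_\tau). \tag{2.5}$$

Along any sequence $\theta\xrightarrow{p}\tau$, the bracket is $a+o_p(1)$. Indeed, its first term tends to $a$ by (3) and (2.4), and its second term tends to zero by (4) and (2.4).

Fix $\delta>0$, and evaluate (2.5) at the two points $\theta_n^\pm=\tau+n^{-1/2}(\xi_n/a\pm\delta)$:

$$\sqrt n\,\dot L_{n,\gamma_n}(\theta_n^\pm)=(\xi_n/a\pm\delta)\,(a+o_p(1))-\xi_n+o_p(1)=\pm a\delta+o_p(1).$$

With probability tending to one, the interval $[\theta_n^-,\theta_n^+]$ lies in $\Theta$ and the continuous function $\dot L_{n,\gamma_n}$ changes sign on it. It then has a zero there, and by (2) that zero is $\tau_{n,i}$. Hence

$$\Pr\big(|\sqrt n(\tau_{n,i}-\tau)-\xi_n/a|<\delta\big)\to1 .$$

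Since $\delta$ is arbitrary, this is the stated representation. The limit law follows from (2.1) and Lemma 2.3. In particular $\tau_{n,i}\xrightarrow{p}\tau$, which continues the induction. ∎

**Proof of Lemma 2.3.** Both $\|\cdot\|_\gamma$ and $\|\cdot\|_\tau$ are complete norms on $H$, and convergence in either implies pointwise convergence. By the closed graph theorem they are equivalent. So

$$\langle F,TG\rangle_\tau=\langle F,G\rangle_\gamma$$

defines a bounded operator $T$, which is the identity if $\gamma=\tau$. The reproducing property gives $TK_{\gamma t}=K_{\tau t}$. Since $\langle TF,G\rangle_\gamma=\langle TF,TG\rangle_\tau$, the operator is positive and self-adjoint, and $\|S_{\gamma\tau}G\|_\gamma=\|TG\|_\tau$.

For $G=\sum_jc_jK_{\gamma t_j}$, the variable $\phi_\gamma(A,G)=\sum_jc_jA(t_j)$ is centered normal with variance $\|\sum_jc_jK_{\tau t_j}\|_\tau^2=\|TG\|_\tau^2$. Such $G$ are dense in $H$, and the conclusion passes to mean-square limits. ∎

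**Proof of Lemma 2.4.** Put $\ell_\gamma=\phi_\gamma(\cdot,G)-\phi_\tau(\cdot,G)$. Take deterministic sequences $\beta_k\to\tau$ in $U$ and $Z_k\to Z$ in $\mathcal S$. By (5), $\ell_{\beta_k}\to0$ pointwise.

The Banach–Steinhaus theorem says that a pointwise bounded family of continuous linear functionals on a space as in (S) is equicontinuous [10, Theorem 2.6]. Therefore

$$\ell_{\beta_k}(Z_k)=\ell_{\beta_k}(Z_k-Z)+\ell_{\beta_k}(Z)\to0 .$$

Thus $(\gamma,Z)\mapsto\ell_\gamma(Z)$ is continuous, with value zero, at every point $(\tau,Z)$.

Since $\tau$ is constant, Slutsky's lemma gives $(\gamma_n,A_n)\xrightarrow{d}(\tau,A)$. A map that is continuous at every possible value of the limit preserves convergence in distribution [11, Theorems 18.10 and 18.11]. Hence $\ell_{\gamma_n}(A_n)\xrightarrow{d}0$, which is (2.3). ∎

### 2.4 Example: The Role of the Path Space

This example is not part of the proof. It shows that Theorem 2.2 is false with (2.1) alone in place of (S).

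Take $\Theta=[-1,1]$, $\tau=0$, and $K_\gamma(s,t)=s\wedge t$ on $[0,1]$, so that $A$ is a Wiener process $W$. Let $M_\theta=\theta m$, where $m$ is a multiple of $(t-\frac12)_+^2$ with norm one in $H$. Let $C_0$ be the continuous functions vanishing at zero, and put

$$b_k=k^{-1}1_{[1/(2k),\,1]},\qquad \mathcal S=C_0\oplus\operatorname{span}\{b_k:k\ge1\},$$

with the uniform norm.

On $C_0\times H$, let every $\phi_\gamma$ be the same bilinear version of $\int G'\,dZ$. To obtain one, extend the limit functional linearly to all real sequences and apply it to $(\int G_j'\,dZ)_j$, where $G_j$ is the $j$th dyadic piecewise linear interpolant of $G$.

Choose a nonzero continuous $\psi:\mathbb R\to[0,1]$ with compact support and $\psi(0)=0$. Extend $\{m\}\cup\{K_t:t>0\}$ to an algebraic basis of $H$, and set

$$\phi_\gamma(b_k,K_t)=b_k(t),\qquad \phi_\gamma(b_k,m)=\psi(\sqrt k\,\gamma),$$

with value zero on the other basis elements. Finally, let $\xi=\int m'\,dW$ and

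$$A_n=W\,1\{|\xi|<\sqrt n-1\}+b_n .$$

Then $A_n\to W$ uniformly, almost surely. For fixed $\gamma$ and $G$ we have $\phi_\gamma(b_n,G)\to0$, so (2.1) holds. With $\xi_n=\xi\,1\{|\xi|<\sqrt n-1\}$,

$$\dot L_{n,\gamma}(\theta)=\theta-n^{-1/2}\big(\xi_n+\psi(\sqrt n\,\gamma)\big),$$

which has exactly one zero in $\Theta$. Also $\ddot M_\theta=0$, and each path involves only finitely many $b_k$. So (1)–(5) hold, as do the remaining listed conditions of [2, Theorems 2.3 and 2.4]. Yet from $\tau_{n,0}=0$ we obtain

$$\sqrt n\,\tau_{n,1}=\xi_n,\qquad \sqrt n\,\tau_{n,2}=\xi_n+\psi(\xi_n)\to\xi+\psi(\xi).$$

The last limit has positive mean.

Of the requirements in (S), only completeness fails. For fixed $\gamma$, the functional $\phi_\gamma(Z,m)$ is $\int m'\,dZ$ plus a finite linear combination of jumps of $Z$, so it is continuous. If we instead extend $\phi_\gamma$ to the completion of $\mathcal S$, independently of $\gamma$ on an algebraic complement, then only continuity fails.

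## 3. Nonparametric AR Estimation

The rates in [2, Theorem 3.11] are derived there from the eigenvalue asymptotics of a boundary value problem. These are not needed. For the variance we adapt the rescaled Sobolev inequality and reproducing kernel argument that Eggermont and LaRiccia [4, §2] use for regression splines. For the bias we insert two test functions into the defining equation. Kazashi and Nobile [8] use the first of these in a closely related density problem.

### 3.1 Density Estimation

Let $X_1,\dots,X_n$ be independent with density $f_o$ on a compact interval $I$. Let the fixed weight $w$ be bounded above and away from zero, as in the setting of [2, §3.1]. Let $\mathcal Dg=\sum_{j\le p}a_jg^{(j)}$ be a regular operator of order $p\ge1$, meaning that its coefficients are bounded and $|a_p|$ is bounded away from zero.

The boundary conditions determine a closed subspace $\mathcal H_p$ of the Sobolev space $H^p(I)$. For $0<\alpha\le1$, write

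$$\langle f,g\rangle_w=\int_Ifgw,\qquad \langle f,g\rangle_{\alpha,w}=\langle f,g\rangle_w+\alpha\langle\mathcal Df,\mathcal Dg\rangle_w .$$

The estimator analyzed in [2, §3.1.3.2] is the solution $\hat f\in\mathcal H_p$ of

$$\langle\hat f,g\rangle_{\alpha,w}=\frac1n\sum_{i=1}^nw(X_i)g(X_i),\qquad g\in\mathcal H_p. \tag{3.1}$$

The first smoothness hypothesis there, $\|Q_{1,w}f_o\|_w<\infty$, says that $f_o\in\mathcal H_p$ and that some $v\in L_2(I)$ satisfies

$$\langle\mathcal Df_o,\mathcal Dg\rangle_w=\langle v,g\rangle_w,\qquad g\in\mathcal H_p. \tag{3.2}$$

Here $Q_{1,w}f_o=f_o+v$. The stronger hypothesis $\|Q_{1,w}f_o\|_{1,w}<\infty$ says that $v\in\mathcal H_p$. Below, $C$ denotes constants depending only on $I$, $\mathcal D$, and the bounds on $w$.

**Theorem 3.1.** *In this setting, suppose that $f_o\in\mathcal H_p$ satisfies (3.2). Then*

$$E\|\hat f-f_o\|_w^2\le Cn^{-1}\alpha^{-1/(2p)}+\alpha^2\|v\|_w^2,$$

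$$E\|\hat f-f_o\|_{1,w}^2\le Cn^{-1}\alpha^{-1-1/(2p)}+\alpha\|v\|_w^2 .$$

*If also $v\in\mathcal H_p$, then*

$$E\|\hat f-f_o\|_{1,w}^2\le Cn^{-1}\alpha^{-1-1/(2p)}+\alpha^2\|v\|_{1,w}^2 .$$

The result in [2] is the case $w=1/f_o$. The proof requires one inequality.

**Lemma 3.2.** *For $g\in H^p(I)$, $0\le j<p$, and $0<\alpha\le1$,*

$$\sup_I|g^{(j)}|^2\le C\alpha^{-(2j+1)/(2p)}\|g\|_{\alpha,w}^2 .$$

### 3.2 Proofs

**Proof of Theorem 3.1.** Lemma 3.2 controls the lower-order terms of $\mathcal D$, so for each $\alpha$ the norm $\|\cdot\|_{\alpha,w}$ is equivalent to the Sobolev norm. By the case $j=0$ and the Riesz theorem, there is $Z_x\in\mathcal H_p$ with

$$\langle Z_x,g\rangle_{\alpha,w}=w(x)g(x),\qquad \|Z_x\|_{\alpha,w}^2\le C\alpha^{-1/(2p)}.$$

By (3.1), $\hat f=n^{-1}\sum_iZ_{X_i}$. Independence gives

$$E\|\hat f-E\hat f\|_{\alpha,w}^2\le n^{-1}E\|Z_{X_1}\|_{\alpha,w}^2\le Cn^{-1}\alpha^{-1/(2p)}. \tag{3.3}$$

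Let $b=E\hat f-f_o$. Taking expectations in (3.1) and using (3.2), we get

$$\langle b+\alpha v,g\rangle_w+\alpha\langle\mathcal Db,\mathcal Dg\rangle_w=0,\qquad g\in\mathcal H_p .$$

The choice $g=b$ gives $\|b\|_{\alpha,w}^2=-\alpha\langle v,b\rangle_w$, so $\|b\|_{\alpha,w}\le\alpha\|v\|_w$. Mean squared error is variance plus squared bias. The first two bounds therefore follow from (3.3) and

$$\|g\|_w^2\le\|g\|_{\alpha,w}^2,\qquad \|g\|_{1,w}^2\le\alpha^{-1}\|g\|_{\alpha,w}^2 .$$

If $v\in\mathcal H_p$, the choice $g=b+\alpha v$ gives $\langle\mathcal Db,\mathcal Db+\alpha\mathcal Dv\rangle_w\le0$. Hence $\|\mathcal Db\|_w\le\alpha\|\mathcal Dv\|_w$, and so $\|b\|_{1,w}\le\alpha\|v\|_{1,w}$. With (3.3), this proves the third bound. ∎

**Proof of Lemma 3.2.** For $G\in H^p[0,1]$, put $B(G)=\sum_{j<p}\sup|G^{(j)}|$. Taylor's formula writes $G=P+R$, where $P$ is a polynomial of degree less than $p$ and $B(R)\le p\|G^{(p)}\|_2$. All norms on these polynomials are equivalent, so $B(P)\le C\|P\|_2\le C(\|G\|_2+B(R))$. Thus

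$$B(G)\le C\big(\|G\|_2+\|G^{(p)}\|_2\big).$$

Apply this to $G(s)=g(x+hs)$, where $[x,x+h]\subset I$ and $h\le1$. We have

$$G^{(p)}=h^p\,\frac{\mathcal Dg}{a_p}-\sum_{j<p}h^{p-j}\frac{a_j}{a_p}\,G^{(j)},$$

with $\mathcal Dg$ and the coefficients evaluated at $x+hs$. It follows that

$$B(G)\le Ch^{-1/2}\big(\|g\|_w+h^p\|\mathcal Dg\|_w\big)+Ch\,B(G).$$

Choose $0<h_0\le\min(1,|I|)$ with $Ch_0\le\frac12$, and take $h=h_0\alpha^{1/(2p)}$. The last term is absorbed on the left, leaving $B(G)\le C\alpha^{-1/(4p)}\|g\|_{\alpha,w}$. Since $G^{(j)}(s)=h^jg^{(j)}(x+hs)$ and the intervals $[x,x+h]$ cover $I$, the lemma follows. ∎

## References

[1] M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16 (2000), 797–834.

[2] J. C. Collins. *Functional Estimation: The Asymptotic Regression Approach.* U.S. Army Research Laboratory technical report. This is the source paper. The copy used has no title page, so author and title are given from memory.

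[3] H. Cramér. *Mathematical Methods of Statistics.* Princeton University Press, 1946.

[4] P. P. B. Eggermont and V. N. LaRiccia. Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51 (2006), 220–237. arXiv:math/0612776.

[5] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

[6] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35 (1964), 73–101.

[7] J. Jacod and M. Sørensen. A review of asymptotic theory of estimating functions. arXiv:1711.10900.

[8] Y. Kazashi and F. Nobile. Density estimation in RKHS with application to Korobov spaces in high dimensions. arXiv:2108.12699.

[9] E. Parzen. An approach to time series analysis. *Annals of Mathematical Statistics* 32 (1961), 951–989.

[10] W. Rudin. *Functional Analysis*, second edition. McGraw-Hill, 1991.

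[11] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
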